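# Computational Limits of Nonparametric Adaptive Robust Control with Additive Lipschitz Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how accurately the nonparametric adaptive robust control problem of Bayraktar and Chen can be solved in polynomial time. The noise is scalar, the $t_0$ historical observations lie in $[0,1]$, and the horizon is $T\le t_0$. An action is a binary decision together with a point of a polytope. The loss is an average of time-dependent, piecewise linear, 1-Lipschitz costs, each depending only on the current action and noise. With a deterministic radius, the myopic robust control is within $CTt_0^{-3/2}$ of the adaptive robust optimum. With the data-driven radius, the bound has an extra factor $\sqrt{\log(et_0/T)}$. For both radii and $T=\lfloor t_0^\beta\rfloor$ with rational $\beta\in(1/2,1]$, we prove that computing the value within $cTt_0^{-3/2}$ is NP-hard, and that no polynomial-time control guarantees this accuracy unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With only two actions, computing the value within $Tt_0^{-3/2-\eta}$ is PSPACE-hard for every $\eta>0$. The lower bounds persist for exponential utility and, under randomized reductions, for uniformly random historical data.

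**Keywords:** adaptive robust control, Wasserstein distance, hardness of approximation, myopic control, Pólya urn.

**MSC2010:** 93E20, 93E35, 90C39, 90C60, 68Q17

## 1 Introduction

In this paper we ask how much of the benefit of adaptive robust control an efficient algorithm can guarantee. The adaptive robust method of [BCC+19] lets nature choose, in every period, the worst model in a confidence region that is updated with the observations. Bayraktar and Chen [BC22a] made the method nonparametric by using a Wasserstein ball around the empirical distribution. They derived Bellman equations and argued for convergence to the problem without uncertainty at rate $1/\sqrt{t_0+t}$, where $t_0$ is the size of the historical sample.

The empirical distribution is then a state variable of very high dimension. Building on [CL21], the algorithm in [BC22a] handles it by regressing the value function on a few moments. The follow-up work [BC22b] also identifies dimension as a main numerical obstacle. Neither paper determines what accuracy is attainable.

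We answer this question for additive Lipschitz costs that depend only on the current action and noise, historical data in $[0,1]$, and horizons $T=\lfloor t_0^\beta\rfloor$ with $1/2<\beta\le1$. In this class the static robust problem splits into linear programs, so any difficulty comes from updating the ball. The critical accuracy is
$$\varepsilon_*=T\,t_0^{-3/2}.$$

On the positive side, the myopic control solves a one-period robust problem at each date. It is optimal up to $C\varepsilon_*$ for the deterministic radius of [BC22a], and up to $C\varepsilon_*\sqrt{\log(et_0/T)}$ for the data-driven radius (Theorem 2.3).

On the negative side, accuracy $c\varepsilon_*$ is NP-hard when an action consists of a binary decision and a point of a polytope. Accuracy $\varepsilon_*t_0^{-\eta}$ is PSPACE-hard with just two actions (Theorem 3.5). The upper and lower bounds match up to a constant if the radius is deterministic or $T=t_0$. In those cases, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time treatment of the Bellman equations improves the myopic guarantee by more than a constant factor. This covers regression on moments or on any other features. These are worst-case statements over the costs, and we make no claim about the single-stock example of [BC22a].

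The lower bounds use a particular feature of the method. Inside the Bellman equations, the observations that update the empirical distribution are drawn from nature's model. By rewarding nature for moving mass in a chosen place, the controller can therefore store information in the empirical distribution, and later costs can retrieve it. We show that an alternating game can be played on this memory. The main work is to prove that nature cannot profit from corrupting the memory or from manipulating the radius.

Dynamic programming for multi-period Wasserstein models is developed further in [NS24] and [MW24]. The closest lower bounds that we know have other sources of difficulty: nonrectangular uncertainty sets (cf. [WKR13], [Li25]), hidden controlled states (cf. [PT87]), or combinatorial constraints linking the stages (cf. [GLW22], [GJOW26]). The bounds in [ZS20] concern specific algorithms in high state dimension. Our problems are fully observed, satisfy the Bellman equations, and place no joint constraint on actions at different dates. We know of no earlier complexity lower bound for adaptive robust control. The hard games that we encode come from Feige [Fei98], Shamir [Sha92] and Shen [She92].

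Section 2 formulates the problem and analyzes the myopic control. Section 3.1 encodes a game as a control problem, Section 3.2 evaluates that problem, and Section 3.3 derives the lower bounds.

## 2 Adaptive Robust Control Problem with Additive Costs

Throughout, $N=t_0\ge3$, $T\le N$ and $n_t=N+t$. We identify distributions with their distribution functions and write $U$ for the uniform law on $[0,1]$. Recall that $d_{W,1}(F,G)=\int|F-G|\,dz$ is the supremum of $\int f\,d(F-G)$ over 1-Lipschitz $f$. The constant $C$ may change from line to line and depends only on the radius rule fixed below.

### 2.1 Uncertainty Set and Its Radius

Let $\widehat F_0$ be the empirical distribution of $N$ points in $[0,1]$, and let
$$\widehat F_{t+1}=\frac{n_t\widehat F_t+\delta_{Z_{t+1}}}{n_{t+1}}.$$
The uncertainty set at time $t$ is
$$\mathcal C_t=\{G\in\mathcal P_1(\mathbb R):d_{W,1}(G,\widehat F_t)\le r_t\},\qquad r_t=q(\widehat F_t)/\sqrt{n_t}.$$
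Nature may place mass outside $[0,1]$. We treat both radius rules of [BC22a, (2.5) and (2.7)].

- **(R1)** For fixed rational $\alpha\in(0,1)$, $q(F)$ is the $(1-\alpha)$-quantile of $H(F)=\int_{\mathbb R}|B(F(z))|\,dz$, where $B$ is a Brownian bridge.
- **(R2)** $q$ is a positive rational constant.

In both cases $q(U)>0$. Put $\lambda(\delta)=\sqrt{\log(e/\delta)}$. We first prove a stability estimate for the radius.

**Lemma 2.1.** *Let $G$ be supported in $[0,1]$, let $F$ have compact support, and let $0<\delta\le1$. Then $q(G)\le C$ and*
$$|q(F)-q(G)|\le C\delta+C\lambda(\delta)\Delta,\qquad \Delta=\int\sqrt{|F-G|}\,dz .$$

*Proof.* Only (R1) with $\Delta>0$ needs an argument. Let $Q$ be the quantile function of $H(G)$. Since $\mathbb EH(G)\le1/2$, we have $0\le Q(u)\le1/(2(1-u))$.

The variable $H(G)$ is a seminorm of a Gaussian vector, so its distribution function is log-concave [Bor74]. Hence $s\mapsto Q(e^s)$ is convex. It is also locally bounded, uniformly in $G$. Thus $Q$ is $C$-Lipschitz on $[1-\alpha-\delta_0,1-\alpha+\delta_0]$, where $\delta_0=\min(\alpha,1-\alpha)/2$.

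Next, $|H(F)-H(G)|\le H':=\int|B(F)-B(G)|\,dz$, and $B(F(z))-B(G(z))$ has variance at most $|F(z)-G(z)|$. Jensen's inequality with the density $\sqrt{|F-G|}/\Delta$ gives $\mathbb E\exp((H'/2\Delta)^2)\le\sqrt2$. Therefore $\mathbb P(H'>x)\le\delta_0\delta$ for $x=C\lambda(\delta)\Delta$, and
$$Q(1-\alpha-\delta_0\delta)-x\le q(F)\le Q(1-\alpha+\delta_0\delta)+x.\qquad\square$$

After rescaling, the lemma shows that $r_t$ is continuous in the observations. The Lipschitz bound on $Q$ also shows that, for a sample in $[0,1]$, simulation estimates $q$ with expected error $\epsilon$ in time polynomial in the input size and $1/\epsilon$.

### 2.2 Formulation of the Control Problem

An *instance* consists of $N$ and $T$ in unary, a rational historical sample in $[0,1]$, and the following data.

- The action set is $A=\{0,1\}\times P$, where $P$ is a nonempty rational polytope given by inequalities. If $P$ is a point, we say that there are *two actions*.
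- For $0\le t<T$, the cost $f_t((b,p),z)\in[-1,1]$ is affine in $p$. As a function of $z$, it is 1-Lipschitz, piecewise linear, and constant on $(-\infty,0]$ and on $[1,\infty)$. Its rational knots and coefficients are listed.

The state and the loss are
$$X_0=0,\qquad X_{t+1}=X_t+\tfrac1Tf_t(\varphi_t,Z_{t+1}),\qquad \ell(x)=x.$$
With a clock as a second state coordinate, this is a special case of [BC22a]. The Bellman equations are $V_T(x,\widehat F_T)=\ell(x)$ and
$$V_t(x,\widehat F_t)=\min_{a\in A}\max_{G\in\mathcal C_t}\int V_{t+1}\Big(x+\tfrac1Tf_t(a,z),\frac{n_t\widehat F_t+\delta_z}{n_{t+1}}\Big)G(dz).$$
We abbreviate $V_0(0,\widehat F_0)$ to $V_0$.

A control $\varphi$ is a Borel, possibly randomized, history-dependent choice of actions. A model selector $\psi$ chooses the conditional law $\psi_t\in\mathcal C_t$ of $Z_{t+1}$ as a Borel function of the history and the current action. We write $\mathbb E_t$ for conditional expectation just before $Z_{t+1}$ is drawn, and put
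$$J(\varphi)=\sup_\psi\mathbb E[\ell(X_T)].$$

Mixing a distribution with the center of a ball shows that
$$\text{the balls with data }(F,r)\text{ and }(F',r')\text{ are within Hausdorff distance }d_{W,1}(F,F')+|r-r'|.\tag{2.1}$$
The balls are also weakly compact. The maximum theorem and its measurable version [AB06, Theorems 17.31 and 18.19] therefore give continuous value functions and Borel optimizers. Backward induction yields $V_0=\min_\varphi J(\varphi)$.

By an *efficient control* we mean a control for each instance whose actions, on rational observations, are computed by one randomized polynomial-time algorithm.

### 2.3 Performance of the Myopic Control

Define the one-period value
$$v_t(F,r)=\min_{a\in A}\ \max_{d_{W,1}(G,F)\le r}\int f_t(a,z)\,G(dz).$$
If $F$ is the empirical distribution of $z_1,\dots,z_n$, Wasserstein duality [GK23] identifies the inner maximum with
$$\min_{s\ge0}\Big\{sr+\frac1n\sum_{i=1}^n\max_z\big(f_t(a,z)-s|z-z_i|\big)\Big\}.$$
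Each maximum over $z$ is attained at a knot or at $z_i$. Hence $v_t(F,r)$ is computed by two linear programs, one for each $b$.

The static robust value is $T^{-1}\sum_tv_t(\widehat F_0,r_0)$. The *myopic control* $\varphi^{\rm my}$ plays a minimizer for $v_t(\widehat F_t,r_t)$.

We compare $\widehat F_t$ with the Pólya urn $\widetilde F_t$, which starts at $\widehat F_0$ and draws each new point from its current empirical distribution. Let $\widetilde r_t=q(\widetilde F_t)/\sqrt{n_t}$ and
$$o_t=\int\operatorname{dist}(z,[0,1])\,\widehat F_t(dz).$$

**Lemma 2.2.** *For every control and selector there is a coupling such that, for $t\le T$ and $d_t=d_{W,1}(\widehat F_t,\widetilde F_t)$,*
$$\mathbb Er_t\le CN^{-1/2},\qquad \mathbb Ed_t\le CtN^{-3/2},\qquad \mathbb E\,d_{W,1}(\widetilde F_t,\widehat F_0)\le N^{-1/2}.$$
*Moreover, for $0<\delta\le1$,*
$$|r_t-\widetilde r_t|\le C\delta N^{-1/2}+C\lambda(\delta)\min\big\{d_t,\ \sqrt{d_t/N}+o_t\big\}.\tag{2.2}$$

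*Proof.* The function $|\widehat F_t-\widetilde F_t|$ takes values in $\mathbb Z/n_t$, so its square root is at most $\sqrt{n_t}\,|\widehat F_t-\widetilde F_t|$. Use this bound in Lemma 2.1 on the whole line. Alternatively, use it only outside $[0,1]$ and apply Cauchy–Schwarz inside. The two choices give (2.2).

Label the two samples $\widehat z_i$ and $\widetilde z_i$, with equal initial points. At time $t$, draw a uniform index $i\le n_t$ and append $\widetilde z_i$ to the urn. Obtain $Z_{t+1}$ from $\widehat z_i$ through the quantile coupling of $\widehat F_t$ and $\psi_t$. Then $\bar d_t=n_t^{-1}\sum_i|\widehat z_i-\widetilde z_i|$ satisfies
$$d_t\le\bar d_t,\qquad \mathbb E\bar d_{t+1}\le\mathbb E\bar d_t+\mathbb Er_t/n_{t+1}.$$
By (2.2) with $\delta=1$, we have $r_t\le CN^{-1/2}+C\bar d_t$. Since $t\le N$, Grönwall's inequality gives the first two estimates.

Finally, $\widetilde F_t(z)$ is a martingale with increments bounded by $1/N$, so its variance is at most $1/N$. Integrating its standard deviation over $[0,1]$ gives the third estimate. $\square$

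**Theorem 2.3.** *Let $\Lambda=\lambda(T/N)$ under (R1) and $\Lambda=1$ under (R2). Put $M=T^{-1}\sum_{t<T}\mathbb Ev_t(\widetilde F_t,\widetilde r_t)$. For every instance,*
$$M-C\Lambda\varepsilon_*\le V_0\le J(\varphi^{\rm my})\le M+C\Lambda\varepsilon_*.$$
*There is an efficient control with $J(\varphi)\le V_0+C\Lambda\varepsilon_*$. A polynomial-time algorithm estimates $V_0$ within $C\Lambda\varepsilon_*$ with probability at least $0.9$.*

*Proof.* Under the myopic control, every selector gives $\mathbb E_tf_t(\varphi_t,Z_{t+1})\le v_t(\widehat F_t,r_t)$. Against any control, the selector that maximizes the current expected cost gives the reverse inequality. In both cases, (2.1) and Lemma 2.2 with $\delta=T/N$ imply
$$\mathbb E|v_t(\widehat F_t,r_t)-v_t(\widetilde F_t,\widetilde r_t)|\le\mathbb Ed_t+\mathbb E|r_t-\widetilde r_t|\le C\Lambda\varepsilon_*.$$
Here we used $r_t=\widetilde r_t$ under (R2). Averaging over $t$ proves the inequalities.

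The number $M$ can be estimated by simulating the urn. To implement the myopic control, we estimate $r_t$ by simulation. An error $\epsilon$ in the radius raises the one-period worst-case cost by at most $2\epsilon$. The sample lies in an interval of length at most $1+n_to_t$, whose expectation is at most $C\sqrt N$ because $o_t\le d_t$. Polynomially many simulations therefore make the expected error at most $\varepsilon_*$. $\square$

## 3 Hardness of the Adaptive Robust Control Problem

### 3.1 Encoding a Game in the Empirical Distribution

A *game* has $k$ successive moves, each owned by the controller or by nature. Move $i$ sets a pair $y_i=(y_{i0},y_{i1})$. The controller chooses $(1,0)$ or $(0,1)$, while nature may choose any point of the segment between them. The controller minimizes, and nature maximizes,
$$\Gamma(y)=\frac1m\sum_{j=1}^m\min_{a\in A}\langle g_j(a),y\rangle .$$
Here each $g_j:A\to[-1,1]^{2k}$ has rational coefficients and is affine in $p$. We denote the value of the game by $\operatorname{val}$. We write $\mathbf e_{ib}$ for the unit vectors of $\mathbb R^{2k}$ and identify $y_i$ with $y_{i0}\mathbf e_{i0}+y_{i1}\mathbf e_{i1}$.

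The payoff is continuous and concave. Both properties survive partial maximization over a segment and taking the minimum of two functions. All continuation values are therefore concave, and *the value is unchanged if the controller may also use the whole segment*.

**Parameters.** Let $\theta_0$ be a sufficiently small constant depending on the radius rule. Let $\theta\le\theta_0$ be the reciprocal of an integer, and assume
$$2k^2m\,\theta^{-5}\sqrt N\log N\le T\le N.\tag{3.1}$$
Let $R$ be the largest multiple of $km/\theta$ not exceeding $\theta T$, and set
$$L=\theta R,\qquad \tau=R/N,\qquad \sigma=RLN^{-3/2},\qquad \nu=\theta^2\tau N^{-1/2}=\theta LN^{-3/2}.$$
Then $R\ge\theta T/2$, and
$$\tau\le\theta,\qquad \tau\sqrt N\ge k^2\theta^{-4}\log N,\qquad R\nu=\theta\sigma,\qquad \sigma/T\ge\theta^3\varepsilon_*/4.\tag{3.2}$$

**Cells.** Divide $[0,1]$ into $2k+1$ equal cells, labelled by the pairs $(i,b)$ and by a symbol $*$. Choose $h$ between $\theta^2\tau/(2k)$ and $\theta^2\tau/k$ so that $4h$ divides the cell length. By (3.2),
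$$h\sqrt N\ge k/(2\theta^2).\tag{3.3}$$

For a cell $I$, let $\phi_I$ vanish outside $I$. On $I$, let it be the triangular wave with period $4h$, range $[-h,h]$ and slopes $\pm1$ that starts upward from zero. Write $\phi=(\phi_{ib})\in\mathbb R^{2k}$.

Let $E_I$ be the union of the first eighths of the periods in $I$. Then $U(E_I)\ge1/(24k)$. Shifting a point of $E_I$ to the right by $h/2$ raises $\phi_I$ by exactly $h/2$.

**Costs.** Split the *writing times* $0\le t<L$ into $k$ consecutive phases of equal length. In phase $i$, for $a=(b,p)$, put
$$f_t(a,z)=\langle\mathbf c_t(a),\phi(z)\rangle,\qquad
\mathbf c_t(a)=\begin{cases}\mathbf e_{ib}&\text{if the controller owns move }i,\\ \mathbf e_{i0}+\mathbf e_{i1}&\text{if nature owns move }i.\end{cases}$$
At the *reading times* $\mathcal R=\{L,\dots,L+R-1\}$, put
$$f_t(a,z)=\phi_*(z)+\langle\mathbf c_t(a),\phi(z)\rangle,\qquad \mathbf c_t(a)=\tfrac12g_{j(t)}(a),$$
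where $j(t)$ cycles through $1,\dots,m$. All later costs are zero.

The term $\phi_*$ offers nature a better return on its transport budget than interfering with the reading. Note that the costs do not depend on the historical sample.

We call the sample *regular* if
$$d_{W,1}(\widehat F_0,U)\le\frac{\theta^2}{\log N},\qquad \sum_I\Big|\int\phi_I\,d\widehat F_0\Big|\le\nu,\qquad \widehat F_0(E_I)\ge\tfrac12U(E_I)\ \text{ for all }I.$$

**Lemma 3.1.** *The sample $1/N,2/N,\dots,1$ is regular. For any $n\ge N$, a sample of $N$ independent uniform draws from $\{1/n,\dots,1\}$ is regular with probability at least $1-C/k$.*

*Proof.* Let $U'$ be uniform on $\{1/n,\dots,1\}$. Every sum $\sum_I\pm\phi_I$ is 1-Lipschitz and has mean zero under $U$. Thus $d_{W,1}(U',U)$ and $\sum_I|\int\phi_I\,dU'|$ are at most $1/N$. By (3.2), this is at most half of each corresponding threshold. The components of $E_I$ have length $h/2\ge4/N$, so $U'(E_I)\ge\frac34U(E_I)$. Taking $n=N$ proves the first claim.

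For independent draws, $\mathbb E\,d_{W,1}(\widehat F_0,U')\le N^{-1/2}$ and $\operatorname{Var}\widehat F_0(E_I)\le U'(E_I)/N$. Since $\sum_I\phi_I^2\le h^2$, we also have
$$\mathbb E\Big(\sum_I\Big|\int\phi_I\,d(\widehat F_0-U')\Big|\Big)^2\le\frac{(2k+1)h^2}{N}\le\frac{3\nu^2}k.$$
By the Markov and Chebyshev inequalities, the three conditions fail with probabilities at most $2\theta^2/k^2$, $12/k$ and $Ck^2/N$. Finally, $N\ge k^4$. $\square$

### 3.2 Value of the Encoded Problem

The next theorem shows that the adaptive robust value contains the value of the game.

**Theorem 3.2.** *Assume (3.1) and let the sample be regular. There is a number $K$ such that*
$$\Big|TV_0-K-\frac{q(U)\,\sigma}{2k}\operatorname{val}\Big|\le C\theta\sigma .$$
*The number $K$ depends only on $k,m,\theta,T$, the sample and the radius rule.*

*Proof.* Steps 1–3 apply to an arbitrary control and selector. We consider only times $t<L+R\le2R$ and write $\mathbf c_t=\mathbf c_t(\varphi_t)$.

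*Step 1: nature's budget.* Put
$$\xi_t=\int\phi\,d\widehat F_t,\qquad \xi_t^*=\int\phi_*\,d\widehat F_t .$$
Let $u_t$, $u_t^*$ and $u_t^\circ$ be the integrals of $\phi$, $\phi_*$ and $\operatorname{dist}(\cdot,[0,1])$ against $\psi_t-\widehat F_t$. Every signed sum of these $2k+2$ scalar functions is 1-Lipschitz. Hence
$$\|u_t\|_1+|u_t^*|+|u_t^\circ|\le r_t.\tag{3.4}$$

Define the *waste* by $w_t=r_t-\langle\mathbf c_t,u_t\rangle$ at writing times and by $w_t=r_t-u_t^*$ at reading times. By (3.4),
$$|u_t^*|+|u_t^\circ|\le w_t\quad(t<L),\qquad \|u_t\|_1+|u_t^\circ|\le w_t\quad(t\in\mathcal R).\tag{3.5}$$
Let $D=\sum_t\mathbb Ew_t$, which is finite by Lemma 2.2.

The empirical update gives
$$\xi_{t+1}=\xi_t+\frac{u_t}{n_{t+1}}+\zeta_t,\qquad \zeta_t=\frac{\phi(Z_{t+1})-\mathbb E_t\phi(Z_{t+1})}{n_{t+1}}.$$
The same identities hold for $\xi_t^*$ and $o_t$, with $u_t^*$ and $u_t^\circ$ in place of $u_t$. In particular, $\mathbb Eo_t\le D/N$.

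The $\zeta_t$ are martingale differences with $\mathbb E\|\zeta_t\|_2^2\le h^2/N^2$. A sum of $s$ consecutive ones therefore has expected $\ell_1$ norm at most $h\sqrt{2ks}/N$. This is at most $\nu/k$ within one writing phase, and at most $\nu$ within the reading period.

*Step 2: the radius.* Take $\delta=\tau^3$ and $\lambda=\lambda(\delta)$. By (3.2),
$$\delta\le\theta^2\tau,\qquad \lambda^2\le C\log N,\qquad \lambda\tau\le C\sqrt\theta .$$
Lemma 2.2 and (3.2) also give
$$\lambda\,\mathbb E\sqrt{d_t}\le C\tau\Big(\frac{\log N}{\tau\sqrt N}\Big)^{1/2}\le C\theta^2\tau .$$
The second bound in (2.2) now yields
$$\mathbb E|r_t-\widetilde r_t|\le C\nu+C\lambda D/N.\tag{3.6}$$

By regularity and Lemma 2.2, $\mathbb E\,d_{W,1}(\widetilde F_t,U)\le2\theta^2/\log N$. Lemma 2.1 and Cauchy–Schwarz then give $\mathbb E|q(\widetilde F_t)-q(U)|\le C\theta$. Put $\bar r=q(U)N^{-1/2}$. Since $n_t/N\le1+2\theta$, we obtain
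$$\mathbb E|r_t-\bar r|\le C\theta N^{-1/2}+C\lambda D/N.\tag{3.7}$$

*Step 3: decomposition of the loss.* Let $\omega_t=\#\{s\in\mathcal R:s>t\}/n_{t+1}$, so that $0\le\omega_t\le\tau$. Then
$$\sum_{s\in\mathcal R}\mathbb E\xi_s^*=R\xi_0^*+\sum_t\omega_t\,\mathbb Eu_t^*.$$
This gives the exact identity
$$\begin{aligned}T\,\mathbb EX_T=R\xi_0^*&+\sum_{t<L}\mathbb E\big[r_t-w_t+\omega_tu_t^*+\langle\mathbf c_t,\xi_t\rangle\big]\\&+\sum_{t\in\mathcal R}\mathbb E\big[(1+\omega_t)(r_t-w_t)+\langle\mathbf c_t,u_t\rangle+\langle\mathbf c_t,\xi_t\rangle\big].\end{aligned}$$
Define
$$K=R\xi_0^*+\sum_{t<L}\mathbb E\widetilde r_t+\sum_{t\in\mathcal R}(1+\omega_t)\,\mathbb E\widetilde r_t .$$
We estimate three groups of terms.

- By (3.6), replacing $r_t$ with $\widetilde r_t$ changes the total by at most $C\theta\sigma+C\sqrt\theta D$.
- For $t<L$, Step 1 and Lemma 2.2 give $\mathbb E\|\xi_t\|_1\le2\nu+CLN^{-3/2}$. The terms $\langle\mathbf c_t,\xi_t\rangle$ with $t<L$ thus contribute at most $CL^2N^{-3/2}=C\theta\sigma$ in absolute value.
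- We have $\|\mathbf c_t\|_\infty\le1/2$ on $\mathcal R$. By (3.5), the terms containing $w_t$, $u_t^*$ and $u_t$ sum to $-D'$ with $D/2\le D'\le2D$.

Consequently,
$$\Big|T\,\mathbb EX_T-K+D'-\sum_{t\in\mathcal R}\mathbb E\langle\mathbf c_t,\xi_t\rangle\Big|\le C\theta\sigma+C\sqrt\theta D.\tag{3.8}$$

*Step 4: a strategy for the controller.* Put $\mu=\bar rL/(kN)$, so that $R\mu/2=q(U)\sigma/(2k)$. The controller maintains a play $\widehat y_1,\widehat y_2,\dots$ of the game.

If it owns move $i$, it chooses an optimal $b$ given the earlier moves and keeps $b$ throughout phase $i$. In this case let $Y_i=\{\mathbf e_{ib}\}$. If nature owns the move, let $Y_i$ be the segment $[\mathbf e_{i0},\mathbf e_{i1}]$.

At the end of the phase, the controller observes the increment $\Delta_i$ of $\xi_t$ over that phase. It records a point $\widehat y_i\in Y_i$ minimizing $\|\Delta_i-\mu\widehat y_i\|_1$. The resulting play $\widehat y=\sum_i\widehat y_i$ satisfies $\Gamma(\widehat y)\le\operatorname{val}$. At each reading time, the controller minimizes $\langle g_{j(t)}(a),\widehat y\rangle$.

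Fix any selector. For each $t$ in phase $i$, there is $y^t\in Y_i$ with
$$\|u_t-r_ty^t\|_1\le2w_t.$$
To see this, keep only the positive coordinates of $u_t$ on the support of $\mathbf c_t$. Their sum lies in $[r_t-w_t,r_t]$, so by (3.4) the discarded part has norm at most $w_t$. Adding at most $w_t$ to one coordinate of that support brings the sum to $r_t$.

It follows that
$$\Big\|\frac{u_t}{n_{t+1}}-\frac{\bar r}Ny^t\Big\|_1\le\frac{2w_t+|r_t-\bar r|+\theta\bar r}N.\tag{3.9}$$
The average of $y^t$ over the phase belongs to $Y_i$, so it competes in the definition of $\widehat y_i$. Summing (3.9), and using (3.7) and the noise bounds of Step 1, we get
$$\sum_i\mathbb E\|\Delta_i-\mu\widehat y_i\|_1\le C(\nu+D/N).$$
Also $\|\xi_0\|_1\le\nu$, and (3.5) gives $\mathbb E\|\xi_t-\xi_L\|_1\le\nu+D/N$ on $\mathcal R$. Hence
$$\mathbb E\|\xi_t-\mu\widehat y\|_1\le C(\nu+D/N),\qquad t\in\mathcal R.$$

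Since $m$ divides $R$, we have $\sum_{t\in\mathcal R}\langle\mathbf c_t,\mu\widehat y\rangle=\frac12R\mu\,\Gamma(\widehat y)$. Therefore (3.8) yields
$$T\,\mathbb EX_T\le K+\frac{q(U)\sigma}{2k}\operatorname{val}+C\theta\sigma-\big(\tfrac12-C\sqrt\theta\big)D.$$
For small $\theta_0$ we may drop the last term. This proves the upper bound on $V_0$.

*Step 5: a strategy for nature.* To *push* a cell $I$, nature takes mass $2r_t/h$ proportionally from the restriction of $\widehat F_t$ to $E_I$ and shifts it to the right by $h/2$. The transport cost is $r_t$. The integral of $\phi_I$ rises by $r_t$, and those of the other waves do not change.

Pushes keep all observations in $[0,1]$, so $r_t\le CN^{-1/2}$. By (3.3) and regularity, enough mass is available:
$$2r_t/h\le C\theta^2/k\le1/(96k)\le\widehat F_t(E_I).$$

Nature plays as follows.

- In a phase $i$ owned by the controller, it pushes the cell $(i,b_t)$, where $b_t$ is the current binary decision. It records $y_i$ as the average of $\mathbf e_{ib_t}$ over the phase.
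- In its own phase $i$, it chooses an optimal move $y_i$ given the earlier records. It mixes the pushes of $(i,0)$ and $(i,1)$ with weights $y_{i0}$ and $y_{i1}$.
- At reading times it pushes the cell $*$. Afterwards it uses $\psi_t=\widehat F_t$.

Fractional moves do not help the controller, so $y=\sum_iy_i$ satisfies $\Gamma(y)\ge\operatorname{val}$. Moreover $D=0$, and (3.9) holds with $y^t=\mathbf e_{ib_t}$ or $y^t=y_i$. The summation in Step 4 gives $\mathbb E\|\xi_t-\mu y\|_1\le C\nu$ on $\mathcal R$.

For any actions, $\sum_{t\in\mathcal R}\langle\mathbf c_t,y\rangle\ge\frac12R\,\Gamma(y)$. By (3.8), every control satisfies
$$T\,J(\varphi)\ge K+\frac{q(U)\sigma}{2k}\,\mathbb E\Gamma(y)-C\theta\sigma.\tag{3.10}$$
This proves the lower bound. $\square$

**Remark 3.3.** The myopic control can lose a constant multiple of $\varepsilon_*$, with no complexity assumption. Fix a small $\theta$, take $k=m=1$, assume (3.1), and let the controller own the move. The games $\Gamma(y)=y_{10}$ and $\Gamma(y)=y_{11}$ both have value zero. The myopic control acts identically in their writing phases, so $\mathbb E\Gamma(y)\ge1/2$ in one of them. The claim follows from (3.10), Theorem 3.2 and (3.2).

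### 3.3 Lower Bounds

For PSPACE-hardness we need a game that remains hard although nature's moves are fractional. We obtain it by describing the prover of an interactive proof through its occupation measures. The result is a quantified linear program (cf. [ELMW11]). We claim no novelty for this auxiliary step, and we include the proof because we need a quantitative gap.

**Lemma 3.4.** *From a quantified Boolean formula one can construct, in polynomial time, a game with two actions. Its value is $0$ if the formula is true, and at most $-1/\mathrm{poly}$ in the size of the formula otherwise.*

*Proof.* We may assume that the formula is in prenex conjunctive normal form, with at most three literals per clause and three occurrences per variable. To limit the occurrences, replace them by fresh innermost existential variables, tied to the original variable by a cycle of implications.

We recall Shen's version [She92] of Shamir's protocol [Sha92]. Work in a field $\mathbb F$ whose size is a power of two. Let $\Phi$ be the product of the clause polynomials $1-\prod_l(1-l)$. There are polynomially many operators $O_1,\dots,O_s$, each acting on one variable $x$ by one of the rules
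$$\pi\mapsto\pi(0)\pi(1),\qquad \pi\mapsto1-(1-\pi(0))(1-\pi(1)),\qquad \pi\mapsto(1-x)\pi(0)+x\pi(1).$$
The constant $O_1\cdots O_s\Phi$ is the truth value, and all intermediate polynomials have degree at most three in each variable.

In round $i$, the prover sends a univariate polynomial $\pi_i$ of degree at most three. The verifier checks that $O_i\pi_i$, at the current value of its variable, equals $\pi_{i-1}(\rho_{i-1})$, or $1$ if $i=1$. It then assigns a public uniform $\rho_i\in\mathbb F$ to that variable. At the end it compares $\pi_s(\rho_s)$ with $\Phi$ at the current values.

If the formula is true, some prover passes for every choice of coins. If it is false, every prover passes with probability at most $3s/|\mathbb F|$. We take $6s\le|\mathbb F|<12s$.

Split the last comparison by letting the prover send the successive partial products of $\Phi$, which are checked one clause at a time. We now have polynomially many messages $\pi_1,\dots,\pi_S$, each from a set of polynomial size. Check $i$ depends only on $\pi_{i-1}$, $\pi_i$ and at most $3\log_2|\mathbb F|$ earlier random bits. Here $\pi_0$ is a fixed symbol.

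In the game, each random bit becomes a move of the controller. Message $i$ becomes one move of nature for every possible pair $(\pi_{i-1},\pi_i)=(\pi,\pi')$. Denote the second coordinate of that move by $x_i(\pi,\pi')$. Impose the flow constraints
$$\sum_{\pi'}x_i(\pi,\pi')=\sum_{\pi''}x_{i-1}(\pi'',\pi),$$
with right side $1$ when $i=1$. For every pair $(\pi,\pi')$ and bit pattern that together fail check $i$, impose also
$$x_i(\pi,\pi')\le\text{the Hamming distance from that pattern to the controller's bits in check }i.$$

Write the constant $1$ as $y_{10}+y_{11}$. The constraints become polynomially many inequalities $\langle G_j,y\rangle\ge0$, $1\le j\le m$, with $\|G_j\|_\infty\le2$. Set $g_j(0)=0$ and $g_j(1)=G_j/2$. Then $\Gamma=-\mathcal V/(2m)$, where $\mathcal V$ is the total violation of the constraints. For a true formula, nature follows the honest prover and obtains $\mathcal V=0$.

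Suppose the formula is false, and fix a strategy of nature. Consider the randomized prover that sends $\pi'$ with probability proportional to $x_i(\pi_{i-1},\pi')$, and sends an arbitrary message if these weights vanish. Given all the bits, let $p_i$ be the law of $(\pi_{i-1},\pi_i)$.

The distance $\|p_i-x_i\|_1$ equals the distance between the first marginals. It is therefore at most $\|p_{i-1}-x_{i-1}\|_1$, interpreted as zero for $i=1$, plus the violation of the $i$th flow constraints. Thus $\|p_i-x_i\|_1\le\mathcal V$ for all $i$.

The total $x$-weight of pairs that fail their checks is also at most $\mathcal V$. Hence the conditional rejection probability is at most $(S+1)\mathcal V$. Its average is at least $1/2$, so some bit sequence has $\mathcal V\ge1/(2S+2)$. We conclude that $\operatorname{val}\le-1/(4m(S+1))$. $\square$

We can now prove the main result. Hardness below refers to polynomial-time reductions that make two queries.

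**Theorem 3.5.** *Fix either radius rule and a rational $\beta\in(1/2,1]$. Consider the instances of Section 2.2 with $T=\lfloor N^\beta\rfloor$. There is $c>0$, depending only on the radius rule, such that the following hold.*

*(a) Computing $V_0$ within $c\varepsilon_*$ is NP-hard.*

*(b) If an efficient control satisfies $J(\varphi)\le V_0+c\varepsilon_*$ on every instance, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(c) For every $\eta>0$, computing $V_0$ within $\varepsilon_*N^{-\eta}$ is PSPACE-hard, even with two actions.*

*(d) Draw the historical sample independently from $U$, rounded up to $N$ binary digits. Suppose that a randomized polynomial-time algorithm achieves the accuracy in (a), (b) or (c) with probability at least $0.9$ for each fixed action set and list of costs. Then $\mathrm{NP}\subseteq\mathrm{BPP}$ in the first two cases, and $\mathrm{PSPACE}=\mathrm{BPP}$ in the third.*

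*Proof.* Let $C_1\ge1$ be a constant valid in Theorem 3.2 and (3.10). Consider a game for which either $\operatorname{val}=0$ or $|\operatorname{val}|\ge\gamma k$, with $0<\gamma\le1$. Choose $\theta\le\theta_0$ of the same order as $\gamma$, with
$$C_1\theta\le q(U)\gamma/100.$$
Since $\beta>1/2$, condition (3.1) holds once $N$ exceeds a polynomial in $k$, $m$ and $1/\gamma$.

Encode two games using the sample $1/N,\dots,1$: the given game, and the same game with every $g_j$ replaced by zero. The two instances have the same $K$. Suppose that both values are known within $\theta^4\varepsilon_*/4$, which is at most $\theta\sigma/T$ by (3.2). By Theorem 3.2, their difference determines $q(U)\operatorname{val}/(2k)$ within
$$4C_1\theta\le q(U)\gamma/25.$$
This separates the two cases. The reduction needs only a fixed rational approximation of $q(U)$.

(a) Feige [Fei98, Proposition 2.1.2] considers 3CNF formulas in which every variable occurs in exactly five clauses. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those for which every assignment violates at least a fraction $\gamma_0$ of the clauses.

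Given such a formula with $k$ variables, let the controller own all moves, with $y_{ib}=1$ meaning that variable $i$ equals $b$. For a literal $l$, let $y(l)$ be the coordinate that equals one when $l$ is false. Let $P$ be a product of simplices, one for each clause $\mathsf C$. Take $m=1$ and
$$\langle g_1(b,p),y\rangle=\frac15\sum_{\mathsf C}\sum_{l\in\mathsf C}p_{\mathsf C,l}\,y(l).$$
The entries of $g_1$ lie in $[0,1]$, and $\Gamma(y)=\frac15\sum_{\mathsf C}\min_{l\in\mathsf C}y(l)$. On Boolean plays, this is one fifth of the number of violated clauses. There are $5k/3$ clauses, so the gap is $\gamma=\gamma_0/3$. Hence $\theta$ is a constant, and we take $c=\theta^4/4$.

(b) Use the same instance, and run the control against the selector of Step 5. If the formula is satisfiable, Theorem 3.2 and (3.10) give
$$\frac{q(U)}{2k}\,\mathbb E\Gamma(y)\le3C_1\theta,\qquad\text{so}\qquad \mathbb E\Gamma(y)\le0.06\,\gamma k.$$
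Since $\Gamma\ge0$, we have $\Gamma(y)<\gamma k$ with probability at least $0.94$. In the other case, $\Gamma(y)\ge\gamma k$ for every fractional play.

It remains to simulate the selector. Nature owns no move in this game, so it only performs prescribed pushes. Each push has explicit rational atoms, and an error $\epsilon$ in $r_t$ changes it by at most $2\epsilon/h$ in total variation. Estimating the radii as in Section 2.1, we can simulate the whole run within total variation $0.01$ in polynomial time. Evaluating $\Gamma(y)$ then decides between the two cases.

(c) Use Lemma 3.4. Now $1/\gamma$ and $1/\theta$ are polynomial in the size of the formula. A polynomially large $N$ satisfies both (3.1) and $N^{-\eta}\le\theta^4/4$.

(d) The costs do not depend on the sample, and the arguments above use only its regularity. Draw one sample and use it in both queries, or in the simulation for (b). By Lemma 3.1, each reduction succeeds with probability at least $0.8-C/k$. Games with bounded $k$ come from formulas of bounded size, which are decided directly. $\square$

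Finally, we pass from the linear loss to the exponential utility used in [BC22a].

**Corollary 3.6.** *Theorem 3.5 remains true for every fixed $C^2$ loss with $\ell(0)=0$ and $\ell'(0)=1$, with $c$ now depending also on $\ell$. In particular, it holds for $\ell(x)=(e^{\kappa x}-1)/\kappa$ with $\kappa>0$, which corresponds to exponential utility of the gain $-X_T$.*

*Proof.* Consider an encoded problem with a regular sample, under any control and selector. Since $|f_t|\le h$, we have $T|X_T|\le2Rh$. Moreover,
$$|\mathbb E_tf_t(\varphi_t,Z_{t+1})|\le\nu+d_{W,1}(\widehat F_t,\widehat F_0)+r_t,$$
and the right side has expectation at most $CN^{-1/2}$ by Lemma 2.2. The martingale part of $X_T$ has $L^2$ norm at most $h\sqrt{2R}/T\le N^{-1/2}$. Hence $\mathbb E|X_T|\le CN^{-1/2}$, and
$$T\,\mathbb E|\ell(X_T)-X_T|\le C_\ell\,T\,\mathbb EX_T^2\le C_\ell\,RhN^{-1/2}\le C_\ell\,\theta\sigma.$$
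Thus Theorem 3.2 and (3.10) hold for $\ell$ with a larger constant, and the proof of Theorem 3.5 applies unchanged. $\square$
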